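# Near-optimal load-side control with few prices in linearized power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic generation control regulates frequency with one signal per control area, but it does not manage congestion. Load-side controllers based on virtual flows do manage congestion, but they keep a price at every bus and multipliers on every line. It has been unclear how much of this coordination is necessary.

We settle the worst case, up to a constant factor, for the lossless linearized swing model. Let $W$ be the sum over all buses of the largest possible deviation of net injection, and let $\delta<W$ be a line margin. We prove that every network, whatever its size, topology and susceptances, has at most $5W/\delta$ hub buses such that one price per hub and one per control area suffice. Suppose that costs are strongly convex and that the load control problem stays feasible when line limits are tightened by $2\delta$. Then our controller makes loads, frequencies and flows converge from every initial state, for all gains. In steady state it restores the frequency and the inter-area flows, respects every thermal limit, and costs no more than the optimum of the tightened problem. Some networks need $W/(6\delta)$ continuous signals. The hubs define overlapping areas, and the overlap is essential: if each load responds monotonically to the signal of a single zone, then $e^{\Omega(W/\delta)}$ zones can be necessary.

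## I. Introduction

Secondary frequency control is traditionally organized around a small number of control areas. In each area, automatic generation control (AGC) condenses the state of the grid into one number and sends it to the participating units [2]. This restores the nominal frequency and the scheduled exchanges between areas. Individual lines are left to a slower dispatch.

Mallada, Zhao and Low [1] showed that flexible loads can take on both tasks at once. Their controller maintains virtual line flows that agree with the real ones in steady state. For any gains, it converges to the cheapest allocation that meets the frequency, inter-area and thermal constraints. It needs a price and a virtual phase at every bus, and two multipliers on every line. Kron reduction removes the buses that have no injection [1, Sec. VI-A], but in the deployments that motivate load-side control [3] almost every bus has some flexible load. This raises a basic question. Must the coordination needed for congestion management grow with the grid, or can a few signals do the job, as they do for frequency?

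Related work falls into three groups. The first develops the *primal-dual* designs of [1], [4], with weaker sensing requirements, hard capacity limits or richer generation dynamics [5]–[7]. It retains controller states at the participating buses. The second uses *aggregate signals*, either one broadcast price [8] or one price per zone [9]. It gives no bound on the number of signals needed to protect all lines. The third studies *network reduction*, through Ward and Kron equivalents [10], [11], optimized choices of retained buses [12], or congestion-based clustering [13]. We know of no a priori bound there on the flow error in terms of the number of retained buses.

*Contributions of this work:* We work in the linearized lossless model of [1]. Let $W$ be the sum over the buses of the largest deviation that disturbance and load can jointly produce, and let $\delta<W$ be a line margin.

- Every network has at most $5W/\delta$ *hubs* such that moving all injections to the hubs changes no line flow by more than $\delta$ (Theorem 4).
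- One price per hub and one per control area then give a globally convergent controller that meets all the steady-state constraints of [1]. It costs no more than the optimum with limits tightened by $2\delta$, provided that this optimum exists and costs are strongly convex (Theorem 10). If the coordinator knows the model, it needs to measure only the hub phasors and the area exports (Theorem 11).
- The order $W/\delta$ is optimal in the worst case among schemes with continuous signals (Theorem 12). Schemes that partition the loads into zones, with monotone responses, can need exponentially more (Theorem 13).

We also extend the controller to line outages, and prove a static siting theorem for sinusoidal flows.

The bound depends on how much power can move, not on how many buses it is spread over. As in [1], line limits are guaranteed in steady state only. Unlike [1], our controller has a coordinator, as AGC does, and it gives up a margin on each line.

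The key step is to view a random walk on the network as a voter who ranks the buses in the order in which it first visits them. We show that a committee which no outside candidate beats by many votes is a good set of hubs. Small committees of this kind were shown to exist by Jiang, Munagala and Wang [14], with later improvements in [15], [16]. Lemma 3 is a version of their result, and we claim no novelty for it.

The closest precedent for Theorem 4 is in fast flow algorithms. Gao, Liu and Peng [17] and Axiotis, Mądry and Vladu [18, Lemma 4.3] push demands along random walks to a small terminal set and bound the flow left behind. With $m$ unit-susceptance lines and $O(\beta m)$ terminals, their bound is $\tilde O(\beta^{-2})$. Theorem 4 gives $O(\beta^{-1})$ in that setting, although without their fast construction. The linear dependence and the absence of logarithms are what make the number of hubs independent of network size.

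## II. Preliminaries

Inequalities and absolute values of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. For a set $S$ of buses, $\bar S$ is its complement, and we identify $\mathbb R^S$ with the vectors that vanish outside $S$. A vector $q$ is *balanced* if $\mathbf 1^Tq=0$.

### A. Network Model

The network is a connected graph $(\mathcal N,\mathcal E)$ with $n$ buses, incidence matrix $C$ and line susceptances $B=\operatorname{diag}(B_e)\succ0$. Its Laplacian is $L=CBC^T$. All variables are deviations from a schedule. As in [1],

$$\dot\theta=\omega,\qquad M\dot\omega=P^{in}-d-D\omega-L\theta,\qquad P=BC^T\theta. \tag{1}$$

Here $P^{in}$ is a constant disturbance, $d$ is the controllable load and $P$ is the vector of line flows. The matrices $M$ and $D$ are diagonal, with $D_i>0$ at every bus, $M_i>0$ at generator buses $i\in\mathcal G$, and $M_i=0$ elsewhere.

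With $F:=BC^TL^\dagger$ we have $P=FL\theta$. Thus a balanced injection $q$ produces the steady-state flows $Fq$.

The proofs of all lemmas are in the Appendix.

**Lemma 1 (Open-loop network).** *Replace $P^{in}-d$ in (1) by a bounded continuous input $q(t)$. Then $\omega$, $L\theta$ and $M\dot\omega$ are bounded. If $q(t)\to q^*$, then*

$$\omega\to\bar\omega\mathbf 1,\qquad M\dot\omega\to0,\qquad L\theta\to q^*-\bar\omega D\mathbf 1,\qquad\text{where }\ \bar\omega=\frac{\mathbf 1^Tq^*}{\mathbf 1^TD\mathbf 1}.$$

*The convergence is exponential when $q$ is constant.*

### B. Operational Constraints

The buses are partitioned into control areas $k\in\mathcal K$. Let $E_{ki}=1$ if bus $i$ lies in area $k$, and $E_{ki}=0$ otherwise. The net exports of the areas are $EL\theta$. Given a schedule $\hat P$ with $\mathbf 1^T\hat P=0$, a steady state must satisfy

$$\omega=0,\qquad EL\theta=\hat P,\qquad \underline P\le P\le\overline P. \tag{2}$$

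A line that need not be monitored may be given infinite limits.

## III. Optimal load-side control with few prices

Load $i$ can take any value in a set $\mathcal D_i$, at a cost $c_i(d_i)$. Write $\mathcal D=\prod_i\mathcal D_i$ and $c(d)=\sum_ic_i(d_i)$.

**Problem 1 (OLC with margin $\gamma$).**

$$\begin{aligned}\underset{d\in\mathcal D}{\text{minimize}}\quad&c(d)\\ \text{subject to}\quad&E(P^{in}-d)=\hat P,\\ &\underline P+\gamma\mathbf 1\le F(P^{in}-d)\le\overline P-\gamma\mathbf 1.\end{aligned}$$

Let $J(\gamma)$ be the optimal value, with $J(\gamma)=\infty$ if the problem is infeasible. For $\gamma=0$ this is the Optimal Load Control (OLC) problem of [1], with $\theta$ and $\omega$ eliminated.

**Assumption 1 (Costs).** Each $\mathcal D_i$ is a compact interval, possibly $\{0\}$. On it, $c_i$ is Lipschitz and $\alpha$-strongly convex, with $\alpha>0$.

**Assumption 2 (Envelope).** A vector $w\ge0$ is known such that $|P^{in}-d|\le w$ for all $d\in\mathcal D$. We write $W=\sum_iw_i$.

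**Assumption 3 (Feasibility with margin).** The margin $\delta$ satisfies $0<\delta<W$ and $J(2\delta)<\infty$.

The design uses $w$ but not $P^{in}$. One design therefore serves all disturbances for which these assumptions hold.

### A. Harmonic Areas Reformulation

Consider the random walk that moves from bus $i$ to a neighbor $j$ with probability proportional to $B_{ij}$. Fix a nonempty set $S$ of hubs. Let $H_{si}$ be the probability that the first hub visited by a walk started at $i$ is $s$, counting a visit at time zero.

We call row $s$ of $H$ the *harmonic area* of hub $s$. Bus $i$ belongs to it with weight $H_{si}$. Each row is harmonic on $\bar S$, so

$$H=\begin{bmatrix}I&-L_{S\bar S}L_{\bar S\bar S}^{-1}\end{bmatrix},\qquad \mathbf 1^TH=\mathbf 1^T,\qquad HL\theta=L^\sharp\theta_S, \tag{3}$$

where $L^\sharp=L_{SS}-L_{S\bar S}L_{\bar S\bar S}^{-1}L_{\bar SS}$ is the Kron-reduced Laplacian. The vector $Hq$ is the Ward equivalent of $q$ [10], [11].

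We say that $S$ is a *$\delta$-hub set* if

$$\|F(q-Hq)\|_\infty\le\delta\qquad\text{for all }|q|\le w. \tag{4}$$

This bounds the error on every line of the original network, including the lines that the reduction eliminates. For $a\notin S$, define the *exposure*

$$h_a(S):=\sum_iw_i\,\Pr(\text{a walk started at }i\text{ visits }a\text{ before }S). \tag{5}$$

**Lemma 2 (Exposure bounds flow).** *If $S$ is nonempty and $h_a(S)\le\delta$ for all $a\notin S$, then $S$ is a $\delta$-hub set.*

**Lemma 3 (Undominated sets, after [14]–[16]).** *Let $\nu$ be a finite measure on the orderings of $\mathcal N$, with total mass $|\nu|$, and let $\delta>0$. There is a set $S$ with $|S|\le5|\nu|/\delta$ such that, for every $a\notin S$, the orderings in which $a$ precedes all of $S$ have mass at most $\delta$.*

**Theorem 4 (Few hubs).** *For every connected network, every $w\ge0$ and every $\delta\in(0,W)$, there is a $\delta$-hub set with at most $5W/\delta$ buses.*

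*Proof.* A walk started at $i$ visits every bus with probability one. List the buses in the order of their first visits, and let $\nu_i$ be the law of this ordering. The measure $\nu=\sum_iw_i\nu_i$ has mass $W$. By (5), $h_a(S)$ is the $\nu$-mass of the orderings in which $a$ precedes all of $S$.

Lemma 3 gives a set $S$ with $|S|\le5W/\delta$ and $h_a(S)\le\delta$ for all $a\notin S$. It is nonempty because $h_a(\emptyset)=W>\delta$. Lemma 2 now applies. ∎

**Remark 5.** Buses with large envelopes, such as those of large generators, can be declared hubs in advance and left out of $W$. Adding hubs increases no exposure, and walks that start at hubs contribute nothing to (5).

A candidate set can be checked with one matrix inversion, since $h_a(S)=(Gw_{\bar S})_a/G_{aa}$ with $G=L_{\bar S\bar S}^{-1}$. Theorem 4 is an existence result. Section VII-B gives a polynomial-time construction that loses a logarithmic factor.

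We now impose the line limits on a vector $z$ of *virtual injections* at the hubs. Let

$$\mathcal Z:=\{z\in\mathbb R^S:\ \mathbf 1^Tz=0,\ \ \underline P+\delta\mathbf 1\le Fz\le\overline P-\delta\mathbf 1\}.$$

**Problem 2 (Hub OLC).**

$$\begin{aligned}\underset{d\in\mathcal D,\ z\in\mathcal Z}{\text{minimize}}\quad&c(d)\\ \text{subject to}\quad&H(P^{in}-d)=z,\qquad E(P^{in}-d)=\hat P.\end{aligned}$$

Only $|S|+|\mathcal K|$ constraints couple the loads in this problem.

**Lemma 6 (Equivalence up to the margin).** *Let Assumptions 1–3 hold and let $S$ be a $\delta$-hub set. Then Problem 2 has a unique solution $(d^*,z^*)$. The vector $d^*$ is feasible for Problem 1 with $\gamma=0$, and $J(0)\le c(d^*)\le J(2\delta)$.*

The best response of load $i$ to a price $p$ is $g_i(p):=\arg\max_{x\in\mathcal D_i}\{px-c_i(x)\}$. Strong convexity gives

$$(p-p')\big(g_i(p)-g_i(p')\big)\ge\alpha\big(g_i(p)-g_i(p')\big)^2, \tag{6}$$

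so $g_i$ is nondecreasing and Lipschitz.

**Lemma 7 (Optimality).** *Under the hypotheses of Lemma 6 there are $\lambda^*\in\mathbb R^S$ and $\pi^*\in\mathbb R^{\mathcal K}$ such that, with $p^*=H^T\lambda^*+E^T\pi^*$,*

$$d_i^*=g_i(p_i^*)\ \text{ for all }i,\qquad (z-z^*)^T\lambda^*\le0\ \text{ for all }z\in\mathcal Z. \tag{7}$$

### B. Hub-Based Load-side Control

The controller is

$$\begin{aligned}
p&=H^T\lambda+E^T\pi,\qquad d_i=g_i(p_i+\kappa\omega_i), &&\text{(8a)}\\
\dot\lambda&=\Gamma_\lambda\big(H(P^{in}-d)-z\big), &&\text{(8b)}\\
\dot\pi&=\Gamma_\pi\big(E(P^{in}-d)-\hat P\big), &&\text{(8c)}\\
\dot\psi&=\chi\lambda+\eta(z-\psi),\qquad z=\operatorname{proj}_{\mathcal Z}(\psi). &&\text{(8d)}
\end{aligned}$$

The gains are positive diagonal matrices $\Gamma_\lambda,\Gamma_\pi$ and scalars $\chi>0$, $\eta>0$, $\kappa\ge0$.

The coordinator broadcasts $(\lambda,\pi)$. Each load forms a fixed weighted average of the hub prices and adds the price of its own control area. For $\kappa=1$ it also adds its local frequency, as in [1]. The projection in (8d) follows [19] and keeps the vector field Lipschitz.

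**Remark 8.** By (1) and (3),

$$H(P^{in}-d)=H(M\dot\omega+D\omega)+L^\sharp\theta_S.$$

The input to (8b) is therefore an area control error for each harmonic area: a frequency term, plus an export, minus a schedule $z$. The schedule is adjusted by (8d). The line limits enter only as fixed data in $\mathcal Z$, and no signal or state is attached to a line.

## IV. Optimality and Convergence

We first show that the closed loop reaches the solution of Problem 2. The Lyapunov argument adapts that of [1]. For use in Section V, we allow errors $\xi_\lambda(t)$ and $\xi_\pi(t)$ to be added inside the parentheses of (8b) and (8c).

**Theorem 9 (Global convergence).** *Let Assumptions 1–3 hold and let $S$ be a $\delta$-hub set. Let $\xi=(\xi_\lambda,\xi_\pi)$ be continuous, bounded and integrable on $[0,\infty)$. For all gains and all initial states, the system (1), (8) has a unique solution on $[0,\infty)$. The controller states are bounded, and*

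$$d\to d^*,\qquad\omega\to0,\qquad L\theta\to P^{in}-d^*.$$

*Proof.* The proof has three steps. We show that the system is well posed, derive a dissipation inequality, and pass to the limit.

**Step 1: Well-posedness.** At a bus with $M_i=0$, the frequency solves

$$D_i\omega_i+g_i(p_i+\kappa\omega_i)=P_i^{in}-(L\theta)_i.$$

The left side is continuous and increases in $\omega_i$ with slope at least $D_i$. The solution is therefore unique, and it is Lipschitz in $(p_i,(L\theta)_i)$. After substituting it, the closed loop is a differential equation that is globally Lipschitz in the state.

**Step 2: Dissipation.** The vector $P^{in}-d^*$ is balanced, so there is $\theta^*$ with $L\theta^*=P^{in}-d^*$. A tilde denotes the deviation from a starred value. Let

$$U=\frac\kappa2\big(\omega^TM\omega+\tilde\theta^TL\tilde\theta\big)+\frac12\tilde\lambda^T\Gamma_\lambda^{-1}\tilde\lambda+\frac12\tilde\pi^T\Gamma_\pi^{-1}\tilde\pi+\frac{\|\psi-z^*\|^2-\|\psi-z\|^2}{2\chi}.$$

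Since $z$ is the projection of $\psi$ and $z^*\in\mathcal Z$,

$$\tilde z^T(z-\psi)\le0. \tag{9}$$

The last term of $U$ is thus at least $\|\tilde z\|^2/(2\chi)$. It is continuously differentiable in $\psi$, with gradient $\tilde z/\chi$. Differentiating $U$ gives

$$\begin{aligned}\dot U={}&-\kappa\omega^T(\tilde d+D\omega)+\tilde\lambda^T(-H\tilde d-\tilde z+\xi_\lambda)+\tilde\pi^T(-E\tilde d+\xi_\pi)+\tilde z^T\lambda+\tfrac\eta\chi\tilde z^T(z-\psi)\\
={}&-\kappa\omega^TD\omega-(\tilde p+\kappa\omega)^T\tilde d+\tilde z^T\lambda^*+\tfrac\eta\chi\tilde z^T(z-\psi)+\tilde\lambda^T\xi_\lambda+\tilde\pi^T\xi_\pi.\end{aligned}$$

By (6) and (7), $(\tilde p+\kappa\omega)^T\tilde d\ge\alpha\|\tilde d\|^2$ and $\tilde z^T\lambda^*\le0$. Together with (9), this yields a constant $K$ such that

$$\dot U\le-\kappa\omega^TD\omega-\alpha\|\tilde d\|^2+K\|\xi\|\sqrt U. \tag{10}$$

**Step 3: Convergence.** By (10), the derivative of $\sqrt{1+U}$ is at most $K\|\xi\|/2$. Hence $U$ is bounded, and so are $\lambda$, $\pi$ and $z$. Then (8d) shows that $\psi$ is bounded. Integrating (10) shows that $\tilde d$ is square integrable.

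Since $d(t)$ lies in the compact set $\mathcal D$, the derivatives $\dot\lambda$ and $\dot\pi$ are bounded. By Lemma 1, so are $\omega$ and $\dot\omega_{\mathcal G}$. Thus $p$, $L\theta$ and $\omega_{\mathcal G}$ are Lipschitz in time. By Step 1 the remaining frequencies are too, and hence so is $d$.

Barbalat's lemma now gives $d\to d^*$. The other two limits follow from Lemma 1, with $\bar\omega=0$. ∎

We can now state the main result.

**Theorem 10 (Near-optimal control with few prices).** *Let Assumptions 1–3 hold. There is a set $S$ of at most $5W/\delta$ buses, depending only on the network, $w$ and $\delta$, with the following property. For all gains and all initial states, the loads, frequencies and line flows of (1), (8) converge. Their limits satisfy all the constraints (2), and*

$$J(0)\le c(d^*)\le J(2\delta).$$

*The controller broadcasts at most $5W/\delta+|\mathcal K|$ prices and has at most $10W/\delta+|\mathcal K|$ states.*

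*Proof.* Take $S$ from Theorem 4. By Theorem 9, $\omega\to0$, the exports tend to $E(P^{in}-d^*)$, and the flows tend to $F(P^{in}-d^*)$. Lemma 6 gives (2) and the cost bounds. The states are $\lambda,\psi\in\mathbb R^S$ and $\pi\in\mathbb R^{\mathcal K}$. ∎

The controller is exactly optimal when no line is within $2\delta$ of its limits at the OLC optimum. More generally, $J$ is convex. If $J(\gamma)<\infty$ for some $\gamma\ge2\delta$, then

$$c(d^*)-J(0)\le\frac{2\delta}{\gamma}\big(J(\gamma)-J(0)\big).$$

The guaranteed optimality gap is thus inversely proportional to the number of hubs allowed.

## V. Convergence with hub measurements only

Equations (8b) and (8c) use weighted sums of the local imbalances, which are the quantities used in [1]. We now remove the need to collect data from every bus. The device is a standard disturbance observer; see [7] for a related use.

Take $\kappa=0$, and suppose the coordinator knows $M$, $D$, $B$ and the functions $g_i$. It can then compute $d$. It runs a copy $(\hat\theta,\hat\omega)$ of (1), from any initial state, with $P^{in}$ set to zero.

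Let $\vartheta=\theta-\hat\theta$ and $\varpi=\omega-\hat\omega$, and fix a hub $s_0$. In (8b) and (8c), make the substitutions

$$HP^{in}\ \leftarrow\ \varpi_{s_0}HD\mathbf 1+L^\sharp\vartheta_S,\qquad EP^{in}\ \leftarrow\ \varpi_{s_0}ED\mathbf 1+EL\vartheta. \tag{11}$$

The only measurements needed are the hub phases $\theta_S$, one frequency $\omega_{s_0}$, and the area exports $EL\theta$.

**Theorem 11 (Hub measurements).** *Under Assumptions 1–3, the convergence, constraint and cost statements of Theorem 10 hold for the controller (8), (11) with $\kappa=0$.*

*Proof.* The pair $(\vartheta,\varpi)$ solves (1) with constant input $P^{in}$ and no controllable load. It therefore does not depend on the controller, and $P^{in}=M\dot\varpi+D\varpi+L\vartheta$.

By (3), the errors introduced by (11) are $\xi_\lambda=-Hv$ and $\xi_\pi=-Ev$, where

$$v=M\dot\varpi+D(\varpi-\varpi_{s_0}\mathbf 1).$$

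By Lemma 1, $v$ decays exponentially. Theorem 9 and Lemma 6 apply. ∎

The observer has a state of order $n$, but it is internal to the coordinator. The numbers of measured and broadcast signals remain at most $5W/\delta+|\mathcal K|+1$ each.

## VI. Fundamental limits

We now show that the order $W/\delta$ cannot be improved, and that disjoint areas can do much worse. Both results concern steady states, so they do not depend on the controller dynamics. Both use one control area, with $\hat P=0$, and any costs that satisfy Assumption 1.

### A. Number of Signals

In the spirit of [20], an *$r$-signal scheme* is a rule whose steady-state loads have the form

$$d_i=G_i\big(\Lambda(P^{in}),P_i^{in}\big)\in\mathcal D_i,$$

where $\Lambda$ is a continuous map into $\mathbb R^r$ and the $G_i$ are arbitrary. Our controller is such a scheme, with $\Lambda(P^{in})=(HP^{in},EP^{in})$.

**Theorem 12 (Linearly many signals are necessary).** *For every integer $N\ge1$ and every $\delta>0$, there are a tree network with $W=6N\delta$ and a box of disturbances, all satisfying Assumptions 1–3, such that any $r$-signal scheme that meets (2) throughout the box has $r\ge W/(6\delta)$.*

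*Proof.* Take a center $o$ and $N$ paths $o,a_j,v_j$. Line $oa_j$ has limits $\pm2\delta$, and line $a_jv_j$ has limits $\pm5\delta$. The only disturbances are $x_j=P^{in}_{a_j}\in[-3\delta,3\delta]$. The only controllable loads are $d_{v_j}\in[-3\delta,3\delta]$. Thus $W=6N\delta$, and the choice $d_{v_j}=x_j$ is feasible with margin $2\delta$.

Suppose $r<N$. The Borsuk–Ulam theorem gives a point $x$ on the boundary of the box with $\Lambda(x)=\Lambda(-x)$. Every load then takes the same value under $x$ and under $-x$.

Choose $j$ with $|x_j|=3\delta$. The flows on line $oa_j$ in the two cases differ by $6\delta$, so they cannot both lie in $[-2\delta,2\delta]$. ∎

### B. Disjoint Zones

A *zonal scheme* partitions the loads into zones and sends one scalar to each zone. In steady state, each load is a fixed nondecreasing function of the scalar sent to its zone.

The zones need not be connected, the functions may differ from load to load, and the scalars may depend on $P^{in}$ in any way. This covers zonal prices, and it covers AGC with nonnegative participation factors and saturation.

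**Theorem 13 (Exponentially many zones are necessary).** *For every integer $m\ge2$ and every $\delta>0$, there are a network with $W=64m\delta$ and $2m$ disturbances, all satisfying Assumptions 1–3, such that any zonal scheme that meets (2) for these disturbances has at least*

$$e^{m/8}=e^{W/(512\delta)}$$

*zones.*

*Proof.* We build the network, show that each disturbance forces a particular response, and count the zones.

**Step 1: The network.** The buses are a center $o$, buses $a_j^+$ and $a_j^-$ for $j=1,\dots,m$, and one bus for each $x\in\{\pm1\}^m$. There are two kinds of lines:

- Each $a_j^\pm$ is joined to $o$ by a line with susceptance $2^{m-1}$ and limits $\pm2\delta$.
- Each $x$ is joined to $a_j^{x_j}$, for every $j$, by a line with susceptance $1$ and limits $\pm(W+2\delta)$.

Only the buses $x$ have controllable loads, with $\mathcal D_x=[-b,b]$ and $b=W/2^{m+1}$. The disturbances are $\pm P^{(j)}$, where $P^{(j)}$ equals $W/(4m)$ at $a_j^+$, equals $-W/(4m)$ at $a_j^-$, and is zero elsewhere. The total envelope is $2^mb+2m\cdot W/(4m)=W$.

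For $P^{(j)}$, take $d_x=bx_j$ and $\theta_x=-bx_j/m$, with all other phases zero. Then $L\theta=P^{(j)}-d$. The lines at $o$ carry no flow, and the others carry $b/m\le W$. Thus $J(2\delta)<\infty$. The same holds for $-P^{(j)}$ by symmetry.

**Step 2: The forced response.** Fix $j$. Let $u$ equal $\pm1$ at $a_j^\pm$, equal $x_j/m$ at each bus $x$, and vanish elsewhere. Then $Lu$ vanishes except at $a_j^\pm$, where it equals $\pm2^{m-1}(2-1/m)$. In any steady state that satisfies (2),

$$|u^T(P^{in}-d)|=|\theta^TLu|=(2-1/m)\,\big|P_{a_j^+o}-P_{a_j^-o}\big|\le8\delta.$$

Let $\mathbb E$ denote the average over $x\in\{\pm1\}^m$, and let $d^{j\pm}$ be the loads under $\pm P^{(j)}$. We have

$$u^TP^{(j)}=\frac W{2m},\qquad u^Td=\frac{W}{2m}\,\mathbb E[x_jd_x/b].$$

Since $16m\delta/W=1/4$, it follows that $\mathbb E[x_jd_x^{j+}/b]\ge3/4$ and $\mathbb E[x_jd_x^{j-}/b]\le-3/4$. Therefore

$$\mathbb E\big[x_j(d_x^{j+}-d_x^{j-})\big]\ge\tfrac32b. \tag{12}$$

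**Step 3: Counting zones.** Let there be $r$ zones, and let $\zeta(x)$ be the zone of $x$. Set $s_j(\zeta)=1$ if the scalar of zone $\zeta$ is at least as large under $P^{(j)}$ as under $-P^{(j)}$. Set $s_j(\zeta)=-1$ otherwise.

By monotonicity, $d_x^{j+}-d_x^{j-}$ is zero or has the sign $s_j(\zeta(x))$. Its magnitude is at most $2b$, so

$$x_j(d_x^{j+}-d_x^{j-})\le b\big(1+x_js_j(\zeta(x))\big).$$

With (12), this gives $\mathbb E[x_js_j(\zeta(x))]\ge1/2$. Summing over $j$ gives $\mathbb E[x^Ts(\zeta(x))]\ge m/2$. By Jensen's inequality,

$$e^{m/4}\le\mathbb E\,e^{x^Ts(\zeta(x))/2}\le\sum_\zeta\mathbb E\,e^{x^Ts(\zeta)/2}=r\cosh(1/2)^m\le r\,e^{m/8}.$$

Hence $r\ge e^{m/8}$. ∎

## VII. Framework Extensions

### A. Line Outages

Let $\mathcal O$ be a family of sets of at most $j$ lines, including the empty set. Assume that removing any $O\in\mathcal O$ leaves the network connected, and let $F^O$ be the resulting flow matrix.

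The *secure* version of Problem 1 imposes limits on $F^O(P^{in}-d)$ for every $O\in\mathcal O$, each tightened by $\gamma$. Define $\mathcal Z$ by imposing the same limits on $F^Oz$, tightened by $\delta$.

**Theorem 14 (Security).** *Let Assumptions 1–3 hold for the secure problem. Then the conclusions of Theorem 10 hold for it, with $W$ replaced by $(j+1)W$ in the counts, however large $\mathcal O$ is.*

*Proof.* Take a $\delta/(j+1)$-hub set of the intact network. For $|q|\le w$, let $v=q-Hq$ and $P=Fv$.

In the network without $O$, the same phases correspond to the injection $v-\sum_{f\in O}P_fC_f$, where $C_f$ is column $f$ of $C$. Hence, on every surviving line $e$,

$$(F^Ov)_e=P_e+\sum_{f\in O}P_f\,(F^OC_f)_e.$$

A unit transfer between two buses flows from higher to lower phase. It therefore decomposes into paths of total weight one, and so $|(F^OC_f)_e|\le1$.

It follows that $\|F^O(q-Hq)\|_\infty\le\delta$ for every $O\in\mathcal O$. The proofs of Lemmas 6 and 7 and of Theorem 9 now apply unchanged. ∎

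### B. Sinusoidal Flows and Few Controllable Buses

The model of [1] places a controllable load at every bus. Hubs also tell us how few are needed for feasibility, and for this static question the flows may be nonlinear. In this subsection $w$ bounds the disturbance alone.

Let the flow from $i$ to $j$ be $f_{ij}(\theta_i-\theta_j)$. Here $f_{ij}$ is an increasing continuous bijection of $\mathbb R$, with $f_{ij}(0)=0$ and $f_{ji}(x)=-f_{ij}(-x)$. Write $\Phi_i(\theta)=\sum_jf_{ij}(\theta_i-\theta_j)$.

For a nonempty set $T$ and a vector $q$, let $\theta^{T,q}$ solve

$$\theta_T=0,\qquad\Phi_i(\theta)=q_i\quad(i\notin T).$$

The solution exists and is unique, because it minimizes the strictly convex coercive function $\sum_{ij\in\mathcal E}\int_0^{\theta_i-\theta_j}f_{ij}-q^T\theta$ over $\{\theta_T=0\}$.

Bus $t\in T$ then absorbs $u_t(T,q):=q_t-\Phi_t(\theta^{T,q})$. For $a\notin S$, let

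$$h_a^\pm(S):=\pm\,u_a(S\cup\{a\},\pm w).$$

**Lemma 15 (Nonlinear exposure).**

1. *$u_t(T,q)$ is nondecreasing in $q$, and $h_a^\pm(S)$ is nonnegative and nonincreasing in $S$.*
2. *$\sum_{a\in T}h_a^\pm(T\setminus\{a\})=W$ for every nonempty $T$.*
3. *If $S$ is nonempty, $|q|\le w$ and $a\notin S$, then under $\theta^{S,q}$ every line at $a$ carries a flow of magnitude at most $\max\{h_a^+(S),h_a^-(S)\}$.*

**Theorem 16 (Siting under sinusoidal flows).** *Consider a lossless network with flows $B_{ij}\sin(\theta_i-\theta_j)$. Take an operating point with flows $P^0$, with all phase differences across lines in $(-\pi/2,\pi/2)$, and with $|P^0_{ij}|+\delta<B_{ij}$. Let $0<\delta<W$ and $k:=\lceil4W/\delta\rceil\le n$.*

*There is a set $S$ of at most $k\lceil\log_2(2n/k)\rceil$ buses, with load ranges that total $W$ in each direction, such that the following holds. For every disturbance $|P^{in}|\le w$, some choice of loads at $S$ within these ranges gives an exact power flow solution. In it, all phase differences across lines lie in $(-\pi/2,\pi/2)$, and $|P-P^0|\le\delta\mathbf 1$.*

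*Proof.* Let $\theta^0_{ij}$ be the scheduled phase difference. Set $f_{ij}(x)=B_{ij}\sin(\theta_{ij}^0+x)-P_{ij}^0$ for $|\theta_{ij}^0+x|\le\pi/2$, and extend it continuously with slope one.

Call $a\notin S$ *bad* if $h_a^+(S)>\delta$ or $h_a^-(S)>\delta$. By Lemma 15(1), enlarging $S$ creates no bad buses. We remove them by a sampling argument in the style of Clarkson [21].

**Step 1: Halving.** Let $V$ be the set of bad buses, and suppose $|V|>k$. Add to $S$ a uniformly random $k$-subset $R$ of $V$. Let $a$ be uniform in $V\setminus R$, and let $T=R\cup\{a\}$. Given $T$, the bus $a$ is uniform in $T$.

Apply Lemma 15(2) to $S\cup T$. It shows that at most $2W/\delta\le k/2$ choices of $a\in T$ are bad for $(S\cup T)\setminus\{a\}$. The expected number of bad buses after adding $R$ is thus at most $\frac k{k+1}\cdot\frac{|V|}2$. By Markov's inequality, the number is at most $|V|/2$ with probability at least $1/(k+1)$.

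**Step 2: Conclusion.** Start from $S=\emptyset$, where all $n$ buses are bad. After at most $\lceil\log_2(n/k)\rceil$ halvings, at most $k$ bad buses remain. Add them to $S$. The resulting set has the stated size and leaves no bad bus.

Given $P^{in}$, use the phase deviations $\theta^{S,P^{in}}$ and the loads $d_s=u_s(S,P^{in})$. By Lemma 15(1), $d_s$ lies in $[u_s(S,-w),u_s(S,w)]$. By Lemma 15(2), the endpoints sum to $-W$ and $W$.

Flows on lines between hubs do not change. By Lemma 15(3), all other flows change by at most $\delta$. Since $|P_{ij}^0|+\delta<B_{ij}$, every line stays in the interior of the sinusoidal part of $f_{ij}$. ∎

For linear flows, each draw of $R$ is tested by one matrix inversion (Remark 5). The same procedure therefore finds a $\delta$-hub set of size at most $k\lceil\log_2(2n/k)\rceil$ in expected polynomial time.

## VIII. Illustrations

We give two examples that can be computed in closed form.

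*A radial network.* Take a path with unit susceptances and $w_i=1$. Place a hub at every $\ell$-th bus, including both ends. Each load then sees the linear interpolation of the two nearest hub prices.

Consider the line between positions $t$ and $t+1$ of a segment, where $0\le t<\ell$. Its worst-case error in (4) is

$$\frac{t(t+1)+(\ell-t-1)(\ell-t)}{2\ell}\le\frac{\ell-1}2.$$

About $W/(2\delta)$ hubs therefore suffice. Theorem 4 says that no meshed network needs more than about ten times this number.

*The network of Theorem 13.* Take the $2m$ buses $a_j^\pm$ as hubs. None of them has a controllable load. A walk from $x$ reaches a hub in one step, so load $x$ sees the price

$$p_x=\pi+\frac1m\sum_{j=1}^m\lambda_{a_j^{x_j}}.$$

The flow $F(q-Hq)$ is zero on the lines at $o$. On the other lines it is at most $b/m=32\delta/2^m$. For $m\ge5$ these buses form a $\delta$-hub set, and $2m+1$ prices meet every constraint. Any zonal scheme needs at least $e^{m/8}$ zones.

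## IX. Concluding remarks

We have shown that, in the linearized lossless model, the worst-case number of signals needed for near-optimal frequency and congestion control is of order $W/\delta$, plus one per control area. It does not otherwise depend on the size, topology or susceptances of the network. The areas that attain this bound overlap, with weights set by Kirchhoff's laws. Disjoint zones with monotone responses can require exponentially more signals.

Several questions remain open. We have not determined the best constant in Theorem 4, and we do not bound line flows during transients. For sinusoidal flows we have proved only a static result, with a logarithmic loss.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Solve the rows with $M_i=0$ for $\omega_i$. Then (1) becomes a linear system with state $(\theta\bmod\mathbf 1,\ \omega_{\mathcal G})$ and input $q$. The quantities $\omega$, $L\theta$ and $M\dot\omega$ are linear in the state and the input.

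For $q=0$, the energy $\frac12\omega^TM\omega+\frac12\theta^TL\theta$ is positive definite in this state, and its derivative is $-\omega^TD\omega$. If $\omega\equiv0$, then $L\theta\equiv0$. By LaSalle's principle the system matrix is Hurwitz. The stated limit is the equilibrium for the input $q^*$, and all the claims follow. ∎

### B. Proof of Lemma 15

We use a comparison principle: *if $T$ is nonempty, $\theta\le\theta'$ on $T$, and $\Phi(\theta)\le\Phi(\theta')$ off $T$, then $\theta\le\theta'$.*

Suppose instead that $\theta-\theta'$ has a positive maximum. No maximizer lies in $T$. By connectedness, some maximizer $i$ has a neighbor that is not a maximizer. Then $\Phi_i(\theta)>\Phi_i(\theta')$, a contradiction.

(1) By comparison, $\theta^{T,q}$ is nondecreasing in $q$. Hence so is

$$u_t(T,q)=q_t+\sum_bf_{bt}(\theta_b^{T,q}). \tag{13}$$

Since $u_t(T,0)=0$, we get $h_a^\pm\ge0$.

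Now let $a\in T\subseteq T'$. Since $\theta^{T,w}\ge0$, comparison on $T'$ gives $\theta^{T',w}\le\theta^{T,w}$. By (13), $u_a(T',w)\le u_a(T,w)$. For $-w$ all these inequalities are reversed.

(2) Since $\sum_i\Phi_i(\theta)=0$, we have $\sum_{t\in T}u_t(T,q)=\mathbf 1^Tq$. Take $q=\pm w$.

(3) Let $\theta=\theta^{S,q}$ and $\theta^\pm=\theta^{S\cup\{a\},\pm w}$. Let $I$ be the total flow on the lines that carry power into $a$, and let $O$ be the total on those that carry power out. Then $O=I+q_a$.

Suppose $\theta_a\ge0$. The vector $\theta-\theta_a\mathbf 1$ is nonpositive on $S\cup\{a\}$, so comparison gives $\theta-\theta_a\mathbf 1\le\theta^+$. The flow from a neighbor $b$ into $a$ is thus at most $f_{ba}(\theta_b^+)$, which is nonnegative. Summing and using (13) gives $I\le h_a^+(S)-w_a$. Hence $O\le h_a^+(S)$.

Suppose $\theta_a\le0$. Then $\theta-\theta_a\mathbf 1\ge\theta^-$. The flow from $a$ to $b$ is at most $f_{ab}(-\theta_b^-)$, which is nonnegative. Summing gives $O\le h_a^-(S)-w_a$. Hence $I\le h_a^-(S)$.

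In both cases, every line at $a$ carries at most $\max\{I,O\}$. ∎

### C. Proof of Lemma 2

Apply Lemma 15 with $f_{ij}(x)=B_{ij}x$. Let $\theta=\theta^{S,q}$. The vector $q-L\theta$ vanishes outside $S$, so it equals its own image under $H$. By (3), $HL\theta=0$. Therefore

$$q-L\theta=Hq,\qquad BC^T\theta=F(q-Hq).$$

The first identity holds for any nonempty set in place of $S$. Applied to $S\cup\{a\}$ and $q=\pm w$, it shows that $h_a^+(S)=h_a^-(S)=h_a(S)$.

By Lemma 15(3), every line with an endpoint outside $S$ carries at most $\delta$. Lines between hubs carry no flow, since $\theta_S=0$. ∎

### D. Proof of Lemma 3

We follow the scheme of [14]–[16]: find a fractional solution, sample from it, and recurse on the voters left uncovered. We use induction on the size of the support of $\nu$, for all $\delta$ at once.

If $|\nu|\le\delta$, take $S=\emptyset$. Otherwise let $\epsilon=5\delta/(7|\nu|)$, which is less than one.

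**Step 1: A fractional solution.** Let $y$ be a probability vector on $\mathcal N$. For an ordering $\sigma$, let $y_\sigma(a)$ be the total $y$-mass of $a$ and the buses that precede it. Define

$$m_a(y)=\nu\{\sigma:\ y_\sigma(a)<\epsilon\}.$$

For each $\sigma$, the buses with $y_\sigma(a)<\epsilon$ form an initial segment of $y$-mass less than $\epsilon$. Hence $\sum_ay_am_a(y)\le\epsilon|\nu|=5\delta/7$.

Every $y$ therefore lies in $A_a:=\{y:m_a(y)\le5\delta/7\}$ for some $a$ with $y_a>0$. Each $A_a$ is closed, because $m_a$ is a finite nonnegative combination of indicators of open sets. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed subsets of the simplex with this covering property have a common point. Fix such a point $y$.

**Step 2: Sampling.** Let $Q_\sigma$ be the shortest initial segment of $\sigma$ with $y$-mass at least $\epsilon$. Form a set $R$ by including each bus $a$ independently with probability $1-\exp(-5y_a/(2\epsilon))$. Then

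$$\mathbb E|R|\le\frac5{2\epsilon}=\frac{7|\nu|}{2\delta},\qquad\Pr(R\cap Q_\sigma=\emptyset)\le e^{-5/2}.$$

Let $\nu'$ be the restriction of $\nu$ to the orderings with $R\cap Q_\sigma=\emptyset$. Since $\frac72+\frac{35}2e^{-5/2}<4.94$, some outcome satisfies

$$|R|+\frac{35|\nu'|}{2\delta}\le\frac{5|\nu|}\delta. \tag{14}$$

**Step 3: Recursion.** By (14), $|\nu'|<|\nu|$, so $\nu'$ has smaller support. Apply the induction hypothesis to $\nu'$ with tolerance $2\delta/7$. It gives a set $S'$ with $|S'|\le35|\nu'|/(2\delta)$. By (14), $S=R\cup S'$ has at most $5|\nu|/\delta$ elements.

Let $a\notin S$, and consider an ordering $\sigma$ in which $a$ precedes all of $S$. If $R$ meets $Q_\sigma$, then $a$ strictly precedes an element of $Q_\sigma$, so $y_\sigma(a)<\epsilon$. These orderings have mass at most $5\delta/7$. The others are counted by $\nu'$, and in them $a$ precedes all of $S'$. They have mass at most $2\delta/7$. ∎

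### E. Proof of Lemma 6

For $d\in\mathcal D$, let $q=P^{in}-d$. By Assumption 2 and (4), $\|Fq-FHq\|_\infty\le\delta$.

If $d$ is feasible with margin $2\delta$, then $\mathbf 1^THq=\mathbf 1^Tq=\mathbf 1^T\hat P=0$, and $FHq$ meets the limits with margin $\delta$. So $(d,Hq)$ is feasible for Problem 2. Conversely, if $(d,z)$ is feasible for Problem 2, then $Fq$ meets the original limits.

The feasible set of Problem 2 is thus nonempty and compact, and the cost bounds follow. The minimizer is unique because $c$ is strongly convex and $d$ determines $z$. ∎

### F. Proof of Lemma 7

Each $c_i$ is Lipschitz on $\mathcal D_i$, so it extends to a finite convex function on $\mathbb R$. All constraints of Problem 2 are affine. A feasible convex program with a finite objective, affine constraints and a finite optimal value has Lagrange multipliers [22, Thm. 28.2].

Hence there are $\lambda^*$ and $\pi^*$ such that $(d^*,z^*)$ minimizes

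$$c(d)+\lambda^{*T}\big(H(P^{in}-d)-z\big)+\pi^{*T}\big(E(P^{in}-d)-\hat P\big)$$

over $\mathcal D\times\mathcal Z$. This function separates in the $d_i$ and $z$, which gives (7). ∎
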